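# THE COMPLEXITY OF NETWORK EXPLORATION ALONG PENALIZED LIKELIHOOD PATHS

Claude

*Autonomous unpublished manuscript*

A Gaussian network is usually explored by varying the tuning parameter of a weighted $L_1$ penalized likelihood. We ask how many networks this can produce and whether all of them can be found. For the ordinary graphical lasso on $p$ variables, the worst-case number is $2^{\Theta(p^2)}$: one path can display every graph on a constant fraction of the variables, even for a nearly equicorrelated input. For $n$ Gaussian observations and nonrandom weights, each bounded or infinite, there is a transition near $n=p$. If $n\ge p+4$, the expected number of edge changes is polynomial in $n$, $p$ and the inverse of the smallest eigenvalue of the population correlation matrix. If $3\le n\le p-13$, specially chosen weights make it exponential in $p-n$, even for pure noise. Finally, a small random perturbation of the penalty makes the expected number polynomial for every correlation matrix, of any rank. With high probability, a grid search of polynomial size then returns the exact sequence of networks on the perturbed path. This covers the LASSO, and the adaptive LASSO and one-step SCAD with a fixed initial estimate and polynomially bounded penalty slopes.

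## 1. Introduction

Penalized likelihood does not deliver a single network. It delivers a path of networks indexed by a tuning parameter, and the analyst inspects this path or selects from it. Fan, Feng and Wu (2009) reduced network estimation with the adaptive LASSO [Zou (2006)] and the SCAD penalty [Fan and Li (2001), Zou and Li (2008)] to weighted versions of the graphical lasso [Yuan and Lin (2007), Friedman, Hastie and Tibshirani (2008)]. They pointed out that LARS [Efron et al. (2004)], which traces the entire path in regression, is unavailable for precision matrices, and they searched over a grid instead. This leaves two basic questions. How many networks can lie between the grid points? Can they all be computed efficiently?

The corresponding questions have been studied for piecewise linear paths. Gärtner, Jaggi and Maria (2012) constructed exponentially long paths for support vector machines. Mairal and Yu (2012) showed that a regression LASSO with $d$ coefficients can have $(3^d+1)/2$ segments. Li and Singer (2018) proved a polynomial bound when the entries of the design are independently perturbed, in the spirit of Spielman and Teng (2004). For networks, Rocha, Zhao and Yu (2008) obtained a path algorithm by replacing the likelihood with a pseudo-likelihood. For the likelihood itself, the connected components are known to be nested along the path [Witten, Friedman and Simon (2011), Mazumder and Hastie (2012)]. This does not control the edges inside a component.

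The regression results settle neither question. Embedding a regression in one column of the precision matrix gives only $2^{O(p)}$ networks out of $2^{p(p-1)/2}$. The Hessian of the likelihood has order $p^4$ entries but only order $p^2$ degrees of freedom, so it can be neither designed nor perturbed entry by entry. The path is also nonlinear.

This paper proves four results.

1. The worst-case number of networks is $2^{\Theta(p^2)}$. A single graphical lasso path can induce every graph on $cp$ specified variables (Theorem 3.1).
2. For Gaussian data with $n\ge p+4$ and nonrandom weights, the expected number of edge changes is polynomial in $n$, $p$ and the inverse of the smallest population eigenvalue. No sparsity, degree or irrepresentability condition is needed (Theorem 3.2).
3. For Gaussian data with $3\le n\le p-13$, there are nonrandom weights for which this expectation is exponential in $p-n$ (Theorem 3.3). Sampling noise alone therefore cannot guarantee short paths for all weighted penalties.
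4. After the penalty is slightly randomized, the whole sequence of networks can be computed with high probability for any correlation matrix. The time is polynomial in $p$, the penalty slopes and the inverse size of the perturbation (Theorems 3.4 and 3.5).

Several ingredients are borrowed. Iterating a tent map to create exponentially many pieces is familiar from neural networks [Telgarsky (2016)], and exponential behavior of triangular complementarity problems goes back to Murty (1978). Conditioning on all but one random coefficient is the device of the isolation lemma [Mulmuley, Vazirani and Vazirani (1987)]. Kelner and Spielman (2006) randomized constraint levels to shorten simplex paths, and Meinshausen and Bühlmann (2010) randomized penalty weights for a statistical purpose. Our length estimate resembles those for central paths [Nesterov and Todd (2002)]. The main new constructions are a tent-map iteration of depth of order $p^2$ inside a $p\times p$ likelihood, and a folding mechanism that survives sampling noise when the sample covariance is singular.

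Section 2 defines the paths and the randomized grid search. Section 3 states the theorems and their limitations. The proofs are in the Appendix.

## 2. Methods

Let $S$ be a $p\times p$ sample covariance matrix, $p\ge2$. We write $\langle A,B\rangle=\operatorname{tr}(AB)$, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $J$ for the matrix of ones. For a pair $e=\{i,j\}$ with $i\ne j$, $A_e$ means $A_{ij}$.

### 2.1. *Weighted penalized likelihood*

Given symmetric *penalty levels* $\ell_{ij}\ge0$, the estimate $\Omega=(\omega_{ij})$ solves

$$
\max_{\Omega\succ0}\ \log\det\Omega-\langle S,\Omega\rangle-\sum_{i,j}\ell_{ij}|\omega_{ij}|. \tag{2.1}
$$

An off-diagonal level may be infinite, which forces $\omega_{ij}=0$. Both extremes occur in practice: SCAD produces zero levels, and the adaptive LASSO with a sparse initial estimate produces infinite ones.

With $W=\Omega^{-1}$, the necessary and sufficient optimality conditions are

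$$
|W_{ij}-S_{ij}|\le\ell_{ij},\qquad W_{ij}-S_{ij}=\ell_{ij}\operatorname{sign}(\omega_{ij})\quad\text{if }\omega_{ij}\ne0. \tag{2.2}
$$

Suppose that some $U\succ0$ satisfies $|U_{ij}-S_{ij}|\le\ell_{ij}$ for all $i,j$. We call such a $U$ *feasible*. The objective is then at most $\log\det\Omega-\langle U,\Omega\rangle$, so a unique solution exists. By (2.2) it satisfies

$$
\langle U,\Omega\rangle\le\langle S,\Omega\rangle+\sum_{i,j}\ell_{ij}|\omega_{ij}|=p. \tag{2.3}
$$

### 2.2. *Solution paths*

Let the levels depend on a parameter $\lambda$. The network at $\lambda$ has edge set $\{e:\omega_e(\lambda)\ne0\}$. A *change point* of $e$ is an interior point of the parameter interval at which $1\{\omega_e(\lambda)\ne0\}$ is discontinuous. Let $N_e$ be the number of change points of $e$, and let $N=\sum_eN_e$. The path contains at most $2N+3$ distinct networks.

A *linear path* has

$$
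\ell_{ij}(\lambda)=\lambda w_{ij},\qquad 0<\lambda\le\Lambda:=\max(1,S_{11},\dots,S_{pp}),
$$

where, for some $M\ge1$,

$$
w_{ii}\in[0,1],\qquad w_{ij}\in[0,M]\cup\{\infty\}\quad(i\ne j). \tag{2.4}
$$

The ordinary graphical lasso has $w_{ij}=1$ for $i\ne j$ and $w_{ii}=d$, where $d\in\{0,1\}$ indicates whether the diagonal is penalized. Its network is empty for $\lambda\ge\Lambda$, so this interval contains its whole path.

The one-step SCAD estimate with initial estimate $\tilde\Omega$ uses the levels

$$
\min\{\lambda,\ (a\lambda-|\tilde\omega_{ij}|)_+/(a-1)\},\qquad a>2. \tag{2.5}
$$

### 2.3. *Jittered grid search*

Let $S$ be any correlation matrix, possibly singular. Consider continuous nonnegative levels $h_{ij}(\lambda)$ on $[0,1]$. Assume that each is piecewise linear with at most two knots and slopes bounded in absolute value by $M\ge1$, and that $h_{ii}\le1$. An off-diagonal level may instead be identically infinite.

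The levels may depend on the data in any way. After rescaling $\lambda$, they include the off-diagonal adaptive LASSO and SCAD penalties with a fixed initial estimate.

Fix $0<\sigma\le1$. Draw independent variables $\xi_e$, uniform on $[1,2]$, once for the whole path. The *jittered path* has levels

$$
\ell_e(\lambda)=h_e(\lambda)+\sigma\xi_e,\qquad \ell_{ii}(\lambda)=h_{ii}(\lambda). \tag{2.6}
$$

The *jittered grid search* with resolution $\tau$ has three steps.

1. Divide $[0,1]$ into $\lceil2/\tau\rceil$ equal intervals.
2. At each grid point, solve (2.1) with levels (2.6) to entrywise accuracy $\tau^2/3$.
3. Keep the edges whose computed entries exceed $\tau^2/2$ in absolute value, and delete consecutive repetitions from the list of networks.

## 3. Theoretical properties

The first result shows that the trivial bound $2^{p(p-1)/2}$ has the correct order in the exponent.

**Theorem 3.1.** *Let $0<\rho<1$, $0<\eta<1-\rho$ and $d\in\{0,1\}$. There is a constant $C=C(\rho,\eta)$ with the following property. For every $m\ge2$ and $p\ge Cm$, there are a set $V$ of $m$ variables and a $p\times p$ correlation matrix $S$ with*

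$$
\|S-\{(1-\rho)I+\rho J\}\|\le\eta,
$$

*such that every labeled graph on $V$ is the subgraph induced by the ordinary graphical lasso at some $\lambda$ with $|\lambda-\rho|<\eta$. In particular, the largest possible number of distinct networks on a graphical lasso path is $2^{\Theta(p^2)}$.*

*When $d=0$, the same graphs are produced by the one-step SCAD estimate started from the LASSO at the same $\lambda$, and by all further reweighting steps.*

The edges in this construction are extremely weak, and the entries of $S$ are finely tuned. When the sample covariance has a density, sampling noise destroys such tuning.

**Theorem 3.2.** *Let $S=n^{-1}\sum_{k=1}^n\mathbf x_k\mathbf x_k^T$, where the $\mathbf x_k$ are independent $N(\mathbf 0,\Sigma)$, and $\Sigma$ has unit diagonal and smallest eigenvalue $\gamma>0$. If $n\ge p+4$, every linear path with nonrandom weights satisfying (2.4) has*

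$$
EN\le C\,\frac{p^{5/2}\,n}{\gamma\sqrt{n-p-3}}\,\log\frac{Mn}{\gamma},
$$

*where $C$ is an absolute constant.*

For $n\ge2p+6$, the bound is of order $p^{5/2}\sqrt n/\gamma$ up to the logarithm. The next theorem shows that a condition comparing $n$ with $p$ cannot be dropped.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Let $S$ be as in Theorem 3.2, but with $\Sigma=I$ and $3\le n\le p-13$. Then there are nonrandom weights satisfying (2.4) with $M=1$ for which the linear path exists almost surely and*

$$
EN\ge c\,2^{(p-n)/18}.
$$

Randomizing the penalty removes both obstructions. In the next two theorems $S$ is fixed, and probability refers only to the jitter.

**Theorem 3.4.** *In the setting of Section 2.3, the jittered path satisfies $EN\le2Mp^4/\sigma^2$. If $h_{ij}(\lambda)=\lambda w_{ij}$ with weights satisfying (2.4), then*

$$
EN\le\frac{3p^{5/2}}{\sigma}\Bigl\{1+\log\Bigl(1+\frac{2M}{\sigma}\Bigr)\Bigr\}.
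$$

*For the ordinary graphical lasso at $0<\lambda\le1$, the original and jittered estimates $\Omega$ and $\Omega_\sigma$ satisfy $e^{-\theta}\Omega\preceq\Omega_\sigma\preceq e^{\theta}\Omega$, where $\theta=2p^2\sigma/\lambda$.*

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. In the setting of Section 2.3, let $0<\alpha<1$ and $\tau=\alpha\{\sigma/(pM)\}^{C}$. With probability at least $1-\alpha$:*

1. *Exactly one edge enters or leaves at each change point of the jittered path, and distinct change points are more than $\tau$ apart.*
2. *The jittered grid search returns exactly the networks on the jittered path, in their correct order.*

*The number of arithmetic operations is polynomial in $p$, $M$, $1/\sigma$ and $1/\alpha$.*

Three limitations should be noted. Theorem 3.2 does not cover weights computed from the same data, although Theorems 3.4 and 3.5 do. Theorem 3.3 uses special weights, and we do not determine the expected complexity of the unperturbed, equally weighted path when $n\le p+3$. The exponent in Theorem 3.5 has not been optimized and is not a recommendation for a practical grid.

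## APPENDIX

Dots denote derivatives in $\lambda$. Infinite levels are omitted from sums and norms. We begin with two lemmas.

**Lemma A.1.** *Let the finite levels be continuous and piecewise linear, with finitely many knots. Suppose that each compact parameter interval has a common feasible matrix. Then $\Omega(\lambda)$ is continuous and semialgebraic. Outside a finite set, its sign pattern is locally constant and it is analytic. At such points put $v=\|W^{1/2}\dot\Omega W^{1/2}\|_F$.*

*(a) We have*

$$
v\le\|\Omega\|\,\|\dot\ell\|_F,\qquad |\dot W_{ij}|\le v\sqrt{W_{ii}W_{jj}},\qquad \|\dot\Omega\|\le v\|\Omega\|,
$$

$$
\|\ddot\Omega\|\le2v^2\|\Omega\|,\qquad \|\ddot W\|\le4v^2\|W\|.
$$

*(b) Suppose that $\ell_{ij}=\lambda w_{ij}+c_{ij}$ on $(0,\Lambda]$, with $w_{ij},c_{ij}\ge0$, and that $G(\lambda)=\sum w_{ij}|\omega_{ij}|\le p/a$ for some $a>0$. Then*

$$
\int_0^\Lambda v\,d\lambda\le\sqrt{2p}\,\{1+\log(1+\Lambda/a)\}.
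$$

**Proof.** By (2.3) and $W_{ii}=S_{ii}+\ell_{ii}$, both $\Omega$ and $W$ are locally bounded. Continuity follows from (2.2) and uniqueness. Conditions (2.2) are semialgebraic, so the sign pattern changes only finitely often.

Consider an interval with linear levels, constant sign matrix $s$ and constant support $A$. The equations $(\Omega^{-1})_{ij}=S_{ij}+s_{ij}\ell_{ij}$ on $A$ have a nonsingular Jacobian, so the solution is analytic there.

The matrix $\dot\Omega$ is supported on $A$, and $\dot W=-W\dot\Omega W$ equals $s\circ\dot\ell$ on $A$, where $\circ$ is the entrywise product. Hence

$$
v^2=-\langle\dot\Omega,s\circ\dot\ell\rangle\le v\|\Omega\|\,\|\dot\ell\|_F. \tag{A.1}
$$

The bounds on $\dot W$ and $\dot\Omega$ follow from the definition of $v$. Next, $\ddot W=2W\dot\Omega W\dot\Omega W-W\ddot\Omega W$ vanishes on $A$. Pairing it with $\ddot\Omega$ gives $\|W^{1/2}\ddot\Omega W^{1/2}\|_F\le2v^2$. This proves (a).

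In case (b), the equality in (A.1) reads $v^2=-\dot G$. By (2.3), $\lambda G\le p$, and so $(\lambda+a)G\le2p$. Put $L=\log(1+\Lambda/a)$. Integration by parts gives

$$
\int_0^\Lambda(\lambda+a)v^2\,d\lambda\le aG(0+)+\int_0^\Lambda G\,d\lambda\le p+2pL.
$$

By the Cauchy–Schwarz inequality, $(\int v)^2\le Lp(1+2L)\le2p(1+L)^2$. $\square$

For a set $F$ of pairs, let $\Omega^F$ solve (2.1) with the levels on $F$ made infinite, and let $W^F$ be its inverse. These matrices do not depend on $S_f$ or $\ell_f$ for $f\in F$, and Lemma A.1 applies to them. Put $m_e=(W^{\{e\}})_e$.

**Lemma A.2.** *(a) We have $\omega_e\ne0$ if and only if $|S_e-m_e|>\ell_e$. In particular, $|S_e-m_e|=\ell_e$ at every change point of $e$.*

*(b) If $S_{ii}+\ell_{ii}\le2$ for all $i$, then $\|W^F-W\|_F\le8p^2\sum_{f\in F}|\omega_f|$.*

**Proof.** We have $\omega_e=0$ exactly when $\Omega^{\{e\}}$ solves the original problem. The only condition in (2.2) that it might violate is $|m_e-S_e|\le\ell_e$. This and continuity prove (a).

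For (b), put $D=W^F-W$. Both $\Omega$ and $\Omega^F$ dominate $I/(2p)$, so

$$
\langle\Omega-\Omega^F,D\rangle=\operatorname{tr}(\Omega D\Omega^FD)\ge\|D\|_F^2/(4p^2).
$$

By (2.2), every entry outside $F$ contributes a nonpositive amount to the left side. The entries in $F$ contribute at most $2\|D\|_F\sum_{f\in F}|\omega_f|$. $\square$

### Proof of Theorem 3.1

By Bertrand's postulate we may assume that $m$ is an odd prime. Put $K=m(m-1)/2$. We choose a large integer $k\ge4$, then a small $\delta>0$, and finally a small $\varepsilon>0$.

*Step 1: ordering the pairs.* On $\mathbb Z_m$ let $\pi_1(x)=x+1$ and $\pi_2(x)=gx$, where $g$ is a primitive root. Start from $e_1=\{0,1\}$. Apply $\pi_1$ successively $m-1$ times, then apply $\pi_2$ once, and repeat.

This visits all pairs with difference $\pm1$, then all pairs with difference $\pm g$, and so on. We obtain an enumeration $e_1,\dots,e_K$ of all pairs such that

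$$
e_{j+1}=\pi_{\kappa(j)}e_j,\qquad \kappa(j)\in\{1,2\}.
$$

*Step 2: a base precision matrix.* Take five copies of $\mathbb Z_m$, of types $L,P,O,T_1,T_2$, and two further vertices $0^D,1^D$ of type $D$. Call these the core vertices, and join them as follows.

| Link | Strength |
|---|---|
| $x^D$ to $x^L$, for $x=0,1$ | $\delta$ |
| $x^L$ to $x^P$ | $\delta$ |
| $x^P$ to $x^O$ | $\sqrt2\,\delta$ |
| $x^L$ to $x^O$ | $\delta^2$ |
| $x^O$ to $x^{T_i}$, for $i=1,2$ | $\delta$ |
| $x^{T_i}$ to $(\pi_ix)^L$, for $i=1,2$ | $\sqrt2\,\delta$ |

Let $A_\delta$ be the weighted adjacency matrix, and put $\chi=(k-1)/(k-2)$. Set $\Theta=\Delta(I-\chi A_\delta)\Delta$, where the positive diagonal matrix $\Delta$ makes $\Theta^{-1}$ a correlation matrix. As $\delta\to0$, we have $\Delta\to I$, and each row sum $\vartheta_u$ of $\Theta$ tends to 1.

Let the core variables have law $N(\mathbf 0,\Theta^{-1})$. To every core vertex $u$ not of type $D$, attach $k$ leaves

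$$
X_h=\alpha_uX_u+\sqrt{1-\alpha_u^2}\,\zeta_h,\qquad \alpha_u=\frac{\vartheta_u}{k-\vartheta_u},
$$

with independent standard normal $\zeta_h$. This uses $5m(k+1)+2$ variables. Add independent standard normal variables to reach dimension $p$, and call the resulting correlation matrix $W_1$.

In $W_1^{-1}$, the entry joining $u$ to one of its leaves is $-\alpha_u/(1-\alpha_u^2)$. The diagonal entry at $u$ is $\Theta_{uu}+k\alpha_u^2/(1-\alpha_u^2)$, which tends to $\chi$. The row sum at $u$ is exactly

$$
\vartheta_u-k\alpha_u/(1+\alpha_u)=0.
$$

Put $W_0=(1+d\rho)W_1$, $\Omega_0=W_0^{-1}=(\omega^0_{ij})$ and $b=\Omega_0\mathbf 1$. We shall use four properties.

- The off-diagonal entries of $\Omega_0$ are nonpositive.
- We have $b_u=0$ at every core vertex not of type $D$.
- If $u\ne u'$ have the same type, then $(\Omega_0)_{uu'}=(\Omega_0^2)_{uu'}=0$. Indeed, they are not linked, and no vertex has two neighbors of the same type.
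- For small $\delta$, $\|W_1-I\|=O(k^{-1/2})$ and the off-diagonal entries of $\Omega_0$ are $O(1/k)$, with absolute constants.

The last property follows by taking $\delta=0$, where $W_1$ consists of disjoint stars with $\alpha_u=1/(k-1)$. Choose $k=k(\rho,\eta)$ so that, for small $\delta$, $\|W_1-I\|<\eta/4$ and these entries are smaller than $\rho/2$ in absolute value.

*Step 3: a quadratic problem that iterates the tent map.* Write $e^L$ for the copy of a pair $e$ in type $L$, and similarly for the other types. The *working pairs*, with their depths and constants, are these.

| Working pair | Range | Depth | Constant $c_e$ |
|---|---|---|---|
| $e_1^D$ | | $0$ | $0$ |
| $e_j^L$ | $j\le K$ | $4j-3$ | $1$ |
| $e_j^P$ | $j\le K$ | $4j-2$ | $1/2$ |
| $e_j^O$ | $j<K$ | $4j-1$ | $1$ |
| $e_j^{T_{\kappa(j)}}$ | $j<K$ | $4j$ | $1/2$ |

For a vector $y$ indexed by the working pairs, let $Y$ be the symmetric matrix with these entries and zeros elsewhere. For a working pair $e=\{u,u'\}$,

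$$
(\Omega_0Y\Omega_0)_e=\sum_fH_{ef}y_f,\qquad H_{e,\{z,z'\}}=\omega^0_{uz}\omega^0_{u'z'}+\omega^0_{uz'}\omega^0_{u'z}.
$$

The matrix $H$ is positive definite, since $2y^THy=\operatorname{tr}(\Omega_0Y\Omega_0Y)$.

For $e\ne f$, the entry $H_{ef}$ vanishes unless one of the matchings in Step 2 carries $e$ to $f$, and it is then positive. The only interactions are therefore those along

$$
e_1^D,\ e_1^L,\ e_1^P,\ e_1^O,\ e_1^{T_{\kappa(1)}},\ e_2^L,\ \dots
$$

and those between $e_j^L$ and $e_j^O$. For an interacting pair with $e\ne e_1^D$, the ratio $H_{ef}/H_{ee}$ is $1+o(1)$ times the squared strength of the link.

Set $R_e=-H_{ee}c_e\delta^{2\,\mathrm{depth}(e)}$ on the working pairs. For $t\in[0,1]$, consider the conditions

$$
x_e:=R_e-tb_ub_{u'}+\sum_fH_{ef}y_f\ge0,\qquad y_e\ge0,\qquad x_ey_e=0. \tag{A.2}
$$

They characterize the minimizer of a strictly convex quadratic over an orthant, so they have a unique solution. Equivalently,

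$$
y_e=\Bigl(c_e\delta^{2\,\mathrm{depth}(e)}+t\frac{b_ub_{u'}}{H_{ee}}-\sum_{f\ne e}\frac{H_{ef}}{H_{ee}}y_f\Bigr)_+. \tag{A.3}
$$

The coefficient of $t$ tends to 1 for $e_1^D$ and is exactly zero for every other working pair.

Divide $y_e$ by $\delta^{2\,\mathrm{depth}(e)}$. The rescaled variables are bounded, because the sum in (A.3) is nonnegative. As $\delta\to0$, all coefficients of deeper variables tend to zero. Every limit point, with coordinates named by their types, therefore solves the triangular system

$$
D=t,\qquad L_1=(1-D)_+,\qquad P_j=(\tfrac12-L_j)_+,
$$

$$
O_j=(1-L_j-2P_j)_+,\qquad T_j=(\tfrac12-O_j)_+,\qquad L_{j+1}=(1-2T_j)_+.
$$

Its unique solution satisfies

$$
L_1=1-t,\qquad L_{j+1}=1-|2L_j-1|.
$$

Each branch of this map sends its open half-interval onto $(0,1)$. By induction, for every $B\subset\{1,\dots,K\}$ there is $t_B\in(0,1)$ such that $L_j>1/2$ for $j\in B$ and $L_j<1/2$ for $j\notin B$.

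There are finitely many sets $B$. We can therefore fix $\delta>0$ so that, at every $t_B$, the solution of (A.2) satisfies

$$
x_{e_j^P}>0\quad(j\in B),\qquad y_{e_j^P}>0\quad(j\notin B). \tag{A.4}
$$

*Step 4: realization by the likelihood.* For every pair $e=\{u,u'\}$ that is not a working pair, choose $R_e$ so large that

$$
R_e-t_Bb_ub_{u'}+(\Omega_0Y\Omega_0)_e>0 \tag{A.5}
$$

for all $B$, where $Y$ is the solution at $t_B$. This does not affect (A.2). Choose the diagonal of $R$ so that $Q=W_0RW_0$ has zero diagonal. This is possible because $W_0\circ W_0$ is positive definite.

Put $E=(1+d)I-J$, and define

$$
S=W_0-\rho E+\varepsilon Q,\qquad \lambda=\rho+\varepsilon t_B.
$$

The matrix $S$ has unit diagonal, and

$$
S-\{(1-\rho)I+\rho J\}=(1+d\rho)(W_1-I)+\varepsilon Q.
$$

For small $\varepsilon$ this difference has norm at most $\eta$, so $S\succ0$.

Put $\Gamma=Q+t_BE$ and $W(y)=S+\lambda E+\varepsilon Y=W_0+\varepsilon(\Gamma+Y)$. Since $\langle\Omega_0,Y\rangle=0$,

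$$
\varepsilon^{-2}\{\log\det W(y)-\log\det W(0)\}\ \longrightarrow\ -\langle\Omega_0\Gamma\Omega_0,Y\rangle-\tfrac12\operatorname{tr}(\Omega_0Y\Omega_0Y)
$$

locally uniformly in $y$. On a working pair, $(\Omega_0\Gamma\Omega_0)_e=R_e-t_Bb_ub_{u'}$. The limit is thus uniquely maximized over $y\ge0$ by the solution of (A.2). By concavity, $\log\det W(y)$ has a maximizer $y^\varepsilon\ge0$ that converges to this solution.

Let $\Omega=W(y^\varepsilon)^{-1}$. On the working pairs, the first-order conditions give $\omega_e\le0$ and $\omega_ey^\varepsilon_e=0$. Also,

$$
\Omega=\Omega_0-\varepsilon\,\Omega_0(\Gamma+Y)\Omega_0+o(\varepsilon). \tag{A.6}
$$

On the other pairs, $(\Omega_0(\Gamma+Y)\Omega_0)_e$ is the left side of (A.5) plus $t_B(1+d)(\Omega_0^2)_e$. If $\omega_e^0=0$, this last term is nonnegative, since the off-diagonal entries of $\Omega_0$ are nonpositive. Hence $\omega_e<0$ for small $\varepsilon$. The same is clear if $\omega_e^0<0$.

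Now $W_e-S_e=-\lambda+\varepsilon y^\varepsilon_e$ on the working pairs and $W_e-S_e=-\lambda$ on the other pairs. On the diagonal, $W_{ii}-S_{ii}=d\lambda$. Thus (2.2) holds, and $\Omega$ is the graphical lasso estimate. One $\varepsilon$ works for all $B$. By (A.4) and (A.6), the edges induced on the type $P$ vertices are exactly $\{e_j^P:j\in B\}$.

Finally, all off-diagonal entries of $\Omega$ are smaller than $\lambda$ in absolute value. The SCAD levels (2.5) then equal $\lambda$, so reweighting leaves $\Omega$ unchanged when $d=0$. $\square$

### Proof of Theorem 3.2

Fix $e$ with $w_e<\infty$, and let $S_{-e}$ denote the other entries of $S$. By the Wishart formula, the conditional density $f$ of $S_e$ given $S_{-e}$ is proportional to

$$
(\det S)^{(n-p-1)/2}\exp\{-n(\Sigma^{-1})_eS_e\}
$$

on the interval where $S\succ0$. It vanishes at both endpoints. Therefore

$$
2\sup f\le\int|f'|=E(|\psi_e|\mid S_{-e}),\qquad \psi_e=(n-p-1)(S^{-1})_e-n(\Sigma^{-1})_e.
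$$

Write $\Psi=\Sigma^{-1}$ and $e=\{i,j\}$. The inverse Wishart moment formulas [von Rosen (1988)] give $E\psi_e=0$ and

$$
E\psi_e^2=n^2\,\frac{(n-p+1)\Psi_{ij}^2+(n-p-1)\Psi_{ii}\Psi_{jj}}{(n-p)(n-p-3)}\le\frac{2n^2}{\gamma^2(n-p-3)}. \tag{A.7}
$$

By Lemma A.2(a), a change point solves $S_e=m_e(\lambda)\pm\lambda w_e$. Since $|S_e|\le\Lambda$ and $|m_e|\le2\Lambda$, it also satisfies $\lambda w_e\le3\Lambda$. Both $m_e(\cdot)$ and $\Lambda$ are determined by $S_{-e}$.

Banach's indicatrix formula states that a continuous function $\phi$ satisfies $\int\#\{\lambda:\phi(\lambda)=z\}\,dz=\mathrm{TV}(\phi)$, its total variation. Applying it to the two functions $m_e\pm\lambda w_e$ gives

$$
E(N_e\mid S_{-e})\le2(\sup f)\{\mathrm{TV}(m_e)+3\Lambda\}.
$$

It follows that $EN_e\le E[\,|\psi_e|\{\mathrm{TV}(m_e)+3\Lambda\}]$.

Let $\mu$ be the smallest eigenvalue of $S$. Taking $U=S$ in (2.3) gives $\operatorname{tr}\Omega^{\{e\}}\le p/\mu$. A positive definite matrix satisfies $\sum|\omega_{ij}|\le p\operatorname{tr}\Omega$, so Lemma A.1(b) applies with $a=\mu/(Mp)$. With $L=\log(1+Mp\Lambda/\mu)$ we obtain

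$$
\mathrm{TV}(m_e)\le2\Lambda\sqrt{2p}\,(1+L).
$$

By Hölder's inequality,

$$
EN_e\le6\sqrt p\,\|\psi_e\|_{L^2}\|\Lambda\|_{L^4}\|1+L\|_{L^4}.
$$

Chi-squared tail bounds and $n>p$ give $\|\Lambda\|_{L^4}\le C$. Also $E\mu^{-1}\le E\operatorname{tr}S^{-1}\le np/\gamma$. For any $Z\ge0$, Markov's inequality gives $\|\log(1+Z)\|_{L^4}\le\log(1+EZ)+C$. Since $L\le\log(1+Mp\Lambda)+\log(1+\mu^{-1})$, we conclude that $\|1+L\|_{L^4}\le C\log(Mn/\gamma)$. Insert (A.7) and sum over $e$. $\square$

### Proof of Theorem 3.3

*Step 1: the weights.* Let $k=\lfloor(p-n-4)/9\rfloor\ge1$. Form an auxiliary graph with vertex set

$$
\mathcal V=\{u_0\}\cup\{a_t,b_t,b_t',u_t:1\le t\le k\}.
$$

Stage $t$ consists of two routes, $u_{t-1}a_tu_t$ and $u_{t-1}b_tb_t'u_t$, with five links in all.

The variables are $n$ *anchors*, the *core* $\mathcal C=\mathcal V\cup\{r\}$ with one new vertex $r$, and $5k+2$ *sources*. One source is attached to the two ends of each link. Two further sources $s,s'$ are attached to the pair $\{r,u_0\}$. Any remaining variables are unused.

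For small $\delta>0$, put $q_t=\delta^{3+4t}$ and assign the weights as follows.

- Pairs of anchors, anchor–core pairs, and the two pairs attaching each source have weight 0.
- The pair $\{r,u_t\}$ has weight $q_t$, and the pair $\{r,a_t\}$ has weight $\delta^{5/2}q_{t-1}$, for $1\le t\le k$.
- All other pairs have infinite weight.
- The diagonal weights are $\delta$ on the core, 1 at $s'$, and 0 elsewhere.

Almost surely, the anchor block of $S$ and all its $3\times3$ principal blocks are nonsingular. To obtain a feasible matrix, add $\lambda\delta$ to the core diagonal of the anchor–core block. Then generate each source by regression on its two attached vertices, matching the entries of $S$ that involve the source and these vertices. Make the unused variables independent. This matrix remains feasible for larger $\lambda$, so the path exists and is continuous.

*Step 2: exact equations.* Fix the data and restrict attention to $\lambda\in[1/2,1]$. Constants in $O(\cdot)$ and $\asymp$ may depend on the data, but not on $\lambda$ or $\delta$.

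The matrix $S$ has rank $n$, and $W$ agrees with $S$ on the anchor block and on anchor–core pairs. The conditional covariance of the core given the anchors, under $W$, is therefore exactly

$$
Z=W_{\mathcal{CC}}-S_{\mathcal{CC}}\succ0.
$$

Its diagonal entries equal $\lambda\delta$, so all its entries are $O(\delta)$.

Let $P=Z^{-1}$. Eliminating the sources from $\Omega$ gives, for distinct core vertices,

$$
P_{jl}=\omega_{jl}-\theta_{jl},\qquad \theta_{jl}=\sum_{z\text{ attached to }\{j,l\}}\frac{\beta_{zj}\beta_{zl}}{\nu_z}.
$$

Here $\beta_{zj},\beta_{zl}$ and $\nu_z$ are the coefficients and residual variance, under $W$, of the regression of source $z$ on $j$ and $l$.

As $\delta\to0$, these quantities converge uniformly to their least squares values $\hat\beta_{zj},\hat\beta_{zl},\hat\nu_z$, except that $\nu_{s'}\to\hat\nu_{s'}+\lambda$. On each link, $\theta_{jl}$ thus tends to a constant $\theta^0_{jl}$, which is nonzero almost surely. The coefficient $\theta_{ru_0}$ tends to

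$$
\theta^0(\lambda)=\frac{\hat\beta_{sr}\hat\beta_{su_0}}{\hat\nu_s}+\frac{\hat\beta_{s'r}\hat\beta_{s'u_0}}{\hat\nu_{s'}+\lambda}.
$$

For $j\in\mathcal V$, we have $P_{jj}\ge1/Z_{jj}$ and $(PZ)_{jj}=1$. By (2.2), $\omega_{jr}Z_{jr}\ge0$. Together these give

$$
1\le\lambda\delta P_{jj}\le1+O(\delta).
$$

Put $y_j=Z_{jr}/\lambda$, and define the *input* at $j$ by

$$
I_j=\sum_{l\text{ linked to }j}\kappa_{jl}y_l,\qquad \kappa_{jl}=\theta_{jl}/P_{jj}.
$$

Then $|\kappa_{jl}|\asymp\delta$, and $\kappa_{jl}$ has the sign of $\theta^0_{jl}$. The identity $(PZ)_{jr}=0$ reads $y_j=I_j-\delta P_{jr}/P_{jj}$. With (2.2), it yields

$$
y_j=\max\{-w_{jr},\min(I_j,w_{jr})\}\qquad(j\ne u_0), \tag{A.8}
$$

$$
y_{u_0}=I_{u_0}+\{\theta^0(\lambda)+o(1)\}\lambda\delta^2. \tag{A.9}
$$

If $|I_j|>w_{jr}$, then $\omega_{jr}$ is nonzero and has the sign of $I_j$.

There is no truncation at $b_t$ or $b_t'$. Solving their two linear equations gives

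$$
\begin{aligned}
y_{b_t}&=O(\delta|y_{u_{t-1}}|+\delta^2q_t),\\
y_{b_t'}&=\{1+O(\delta^2)\}\kappa_{b_t'b_t}\kappa_{b_tu_{t-1}}y_{u_{t-1}}+O(\delta q_t).
\end{aligned} \tag{A.10}
$$

*Step 3: folding.* A *passage* at $u_t$ is an interval of $\lambda$ at whose endpoints $y_{u_t}$ equals $-q_t$ and $q_t$, in either order.

Let $\mathcal E$ be the event $\theta^0(1/2)\theta^0(1)<0$. On $\mathcal E$, equations (A.9) and (A.10) show that $y_{u_0}$ has opposite signs at $1/2$ and 1, with magnitudes of order $\delta^2\gg q_0$. So there is a passage at $u_0$.

Write $q=q_{t-1}$, and consider a value of $\lambda$ at which $x=y_{u_{t-1}}$ has magnitude $q$ or $\delta q$. The input at $a_t$ is $\kappa_{a_tu_{t-1}}x+O(\delta^5q)$. It exceeds the truncation level $\delta^{5/2}q$ in magnitude. By (A.8) and (A.10), the input at $u_t$ has three parts:

- a contribution of magnitude $\asymp\delta^{7/2}q$ from the route through $a_t$;
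- a contribution of magnitude $\asymp\delta^3|x|$ from the route through $b_t,b_t'$;
- a contribution $O(\delta^6q)$ from the next stage, if there is one.

The sign of each route's contribution is the sign of $x$ times the product of the signs of its $\theta^0_{jl}$. The second route dominates when $|x|=q$, and the first dominates when $|x|=\delta q$. In both cases $|I_{u_t}|>q_t=\delta^4q$ for small $\delta$.

Call stage $t$ *folding* if the product of its five coefficients $\theta^0_{jl}$ is negative. During a passage at $u_{t-1}$, the variable $x$ takes the values $-q,-\delta q,\delta q,q$ in this or the reverse order. At a folding stage, the corresponding values of $y_{u_t}$ alternate between $\pm q_t$. This gives three passages with disjoint interiors. Any other stage gives at least one.

At the ends of each final passage, $\omega_{ru_k}$ is nonzero with opposite signs. If $T$ is the number of folding stages, it follows that

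$$
\liminf_{\delta\to0}N\ge3^T1_{\mathcal E}\quad\text{almost surely}. \tag{A.11}
$$

*Step 4: probabilities.* The event $\mathcal E$ depends only on the observations of $r,u_0,s,s'$, and it has positive probability for each $n\ge3$. As $n\to\infty$, the pair $(n\theta^0(1/2),n\theta^0(1))$ converges in law to

$$
\bigl(\zeta_1\zeta_2+\tfrac23\zeta_3\zeta_4,\ \ \zeta_1\zeta_2+\tfrac12\zeta_3\zeta_4\bigr)
$$

with independent standard normal $\zeta_i$. Hence $\inf_{n\ge3}P(\mathcal E)>0$.

Given the core observations, the sources are independent. The two least squares coefficients on a link are centered normal with correlation $-\hat\rho_{jl}$, where $\hat\rho_{jl}=S_{jl}/\sqrt{S_{jj}S_{ll}}$. The conditional mean of $\operatorname{sign}\theta^0_{jl}$ is therefore $-(2/\pi)\arcsin\hat\rho_{jl}$, which has magnitude at most $|\hat\rho_{jl}|$.

Now condition on $r,u_0,s,s'$ and on all variables of the stages before $t$. The conditional second moment of $\hat\rho_{u_{t-1}a_t}$ is $1/n$. Stage $t$ is thus folding with conditional probability at least $(1-n^{-1/2})/2$. Consequently,

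$$
E(3^T1_{\mathcal E})\ge P(\mathcal E)(2-3^{-1/2})^k\ge P(\mathcal E)\,2^{k/2}.
$$

By (A.11) and Fatou's lemma, some nonrandom $\delta>0$ gives $EN\ge\frac12P(\mathcal E)2^{k/2}$. Since $k\ge(p-n-12)/9$, the theorem follows. $\square$

### Proof of Theorem 3.4

The matrix $U=(1-\sigma)S+\sigma I\succeq\sigma I$ is feasible throughout. By (2.3) and Lemma A.1, the full problem and all problems with deleted edges satisfy

$$
\operatorname{tr}\Omega\le p/\sigma,\qquad \sum_{i\ne j}|\omega_{ij}|\le p/\sigma,\qquad W_{ii}\le2,\qquad v\le p^2M/\sigma. \tag{A.12}
$$

For a pair with finite level, define

$$
g_e(\lambda)=|S_e-m_e(\lambda)|-h_e(\lambda).
$$

This function does not depend on $\xi_e$. By Lemma A.2(a), the edge is present exactly when $g_e(\lambda)>\sigma\xi_e$. Conditioning on the other jitters and applying the indicatrix formula gives $EN_e\le E\,\mathrm{TV}(g_e)/\sigma$. By (A.12), $g_e$ is Lipschitz with constant $3p^2M/\sigma$. Summing over the pairs proves the first bound.

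For linear levels, a change point must satisfy $\lambda w_e\le|S_e-m_e|\le3$. By (A.12), Lemma A.1(b) applies with $a=\sigma/(2M)$. The variation of $g_e$ over the relevant range is therefore at most

$$
3+2\sqrt{2p}\,\{1+\log(1+2M/\sigma)\}.
$$

This proves the second bound.

For the last assertion, fix $\lambda$ and use the off-diagonal levels $\lambda+t\sigma\xi_e$, with $t\in[0,1]$ as the parameter. The matrix $(1-\lambda)S+\lambda I$ is feasible, so $\|\Omega\|\le p/\lambda$ and $v\le2p^2\sigma/\lambda=\theta$. Thus $-\theta\Omega\preceq d\Omega/dt\preceq\theta\Omega$. Integrating the logarithm of each quadratic form completes the proof. $\square$

### Proof of Theorem 3.5

Put $R=pM/\sigma\ge2$. In this proof, $A\lesssim B$ means $A\le R^{C_0}B$ for an absolute constant $C_0$ that does not depend on the exponent $C$ in the theorem.

By (A.12) and Lemma A.1, the functions $\Omega$, $W$ and $g_e$ have Lipschitz constants $\lesssim1$. On an interval with no knots or change points, $\|\ddot\Omega\|+\|\ddot W\|\lesssim1$. We exclude four events, each of probability $\lesssim\tau$.

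*(i) A change point lies within $\tau$ of a knot or of an endpoint of $[0,1]$.* There are $O(p^2)$ such fixed points. If $e$ changes within $\tau$ of one of them, say $\lambda_0$, then $|g_e(\lambda_0)-\sigma\xi_e|\lesssim\tau$. Independence and a union bound give probability $\lesssim\tau$.

*(ii) Two different edges $e,f$ have change points at distance at most $\tau$.* Some grid point $\lambda_0$ is then within $\tau$ of both. At $\lambda_0$,

$$
|\omega_j|\lesssim\tau,\qquad \bigl||W_j-S_j|-\ell_j\bigr|\lesssim\tau\qquad(j=e,f).
$$

Lemma A.2(b) with $F=\{e,f\}$ gives

$$
\bigl||W^F_j-S_j|-h_j-\sigma\xi_j\bigr|\lesssim\tau\qquad(j=e,f).
$$

The matrix $W^F$ is independent of $(\xi_e,\xi_f)$, so this has probability $\lesssim\tau^2$. Summing over $e$, $f$ and the $O(1/\tau)$ grid points gives probability $\lesssim\tau$.

*(iii) At some solution of $g_e(\lambda)=\sigma\xi_e$, the function $g_e$ is not differentiable or $|\dot g_e|\le R^{C_1}\tau$.* The absolute constant $C_1$ is chosen below. Condition on all jitters other than $\xi_e$. The function $g_e$ is semialgebraic, so it has finitely many points of nondifferentiability. The image under $g_e$ of $\{|\dot g_e|\le R^{C_1}\tau\}$ has Lebesgue measure at most $R^{C_1}\tau$. The probability is again $\lesssim\tau$.

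*(iv) At some grid point, $0<|\omega_e|\le\tau^2$.* Then $|W_e-S_e|=\ell_e$, and Lemma A.2 gives

$$
0<g_e-\sigma\xi_e\le|m_e-W_e|\le8p^2|\omega_e|. \tag{A.13}
$$

This has probability $\lesssim\tau^2$ for each edge and grid point, and $\lesssim\tau$ in total.

Suppose that none of these events occurs. By (ii) and (iii), exactly one edge enters or leaves at each change point. It remains to separate two change points of the same edge.

Let $\lambda_1<\lambda_2\le\lambda_1+\tau$ be consecutive change points of $e$. By (i) and (ii), the levels are linear and the sign pattern is constant on $(\lambda_1,\lambda_2)$.

If $e$ is absent on this interval, then $m_e=W_e$. At $\lambda_1$ we have $|W_e-S_e|\ge\sigma$, so $W_e-S_e$ keeps its sign when $C$ is large. Hence $|\ddot g_e|\lesssim1$. Since $g_e(\lambda_1)=g_e(\lambda_2)$, Rolle's theorem gives

$$
|g_e(\lambda)-g_e(\lambda_1)|\lesssim\tau(\lambda-\lambda_1),\qquad \lambda_1<\lambda<\lambda_2. \tag{A.14}
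$$

If $e$ is present, then $\omega_e$ vanishes at both endpoints. Rolle's theorem gives $|\omega_e(\lambda)|\lesssim\tau(\lambda-\lambda_1)$. Inequality (A.13) holds whenever $e$ is present, so (A.14) follows again.

For a sufficiently large $C_1$, (A.14) contradicts the exclusion of (iii). This proves assertion 1.

Every interval of constant network now contains a grid point. The network at a change point equals one of its two neighbors. By (iv), thresholding at $\tau^2/2$ identifies the exact network at each grid point. This proves assertion 2. The total failure probability is $\lesssim\tau=\alpha R^{-C}$, which is at most $\alpha$ for a sufficiently large absolute $C$.

Finally, each solution lies in $\{I/(2p)\preceq\Omega\preceq(p/\sigma)I\}$. Finite off-diagonal levels above 4 can be replaced by 4 without changing the solution, because $|W_e-S_e|\le3$. On this set the objective is strongly concave with modulus $(\sigma/p)^2$, and its Lipschitz constant is $\lesssim1$. The ellipsoid method therefore attains the required accuracy in polynomially many operations. There are $O(1/\tau)$ grid points. $\square$
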